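# A One-Round Proof of Convergent Differential Privacy for Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—In over-the-air federated learning (AirFL), the receiver noise that corrupts aggregation also conceals individual users. Liang, Wen, Wu, and Xing bounded the user-level Rényi differential privacy (RDP) loss of the final model by a quantity that stops growing with the number of rounds, for smooth non-convex losses on a bounded domain. Their proof splits the noise and runs a recursion on shifted Rényi divergences. We obtain the bound, with no loss in constants, from one inequality about a single round. It is applied at input distance zero and at input distance equal to the diameter of the domain. The published statement is, however, false in part of its range, owing to its treatment of device sampling and of effective gains below one. There we give counterexamples, and the same inequality supplies corrected constants that cannot be lowered.

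## I. Introduction

Federated learning (FL) trains a common model on data that remain on the devices [2]. In AirFL, the devices transmit simultaneously and the channel adds up their updates. The base station (BS) receives this sum in Gaussian noise, which can provide differential privacy (DP) without further randomization [3].

Composition gives a privacy bound that grows with every round, but better bounds are possible when only the final model is released. Feldman *et al.* in [4] introduced shifted Rényi divergences for this purpose, and Altschuler and Talwar in [5] used them to prove convergent bounds for convex losses on bounded domains. For non-convex losses, Asoodeh and Diaz in [6] used the contraction of Gaussian kernels with bounded input, while [7]–[9] obtained convergent RDP bounds. In particular, Kong and Ribero in [7] derived, through shifted divergences, a bound for cyclic data traversal with the same squared-sum shape as the one studied here. Explicit couplings [10] and shifted interpolation [11] can replace shifted divergences, although they still involve an auxiliary construction at each iteration.

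Liang *et al.* in [1] brought this approach to AirFL with device sampling, local steps, and a multi-antenna BS; see [12] for subsequent work on wireless FL. Their main result, [1, Proposition 3.1], is proved by dividing each noise vector in two, alternating two reduction lemmas along a sequence of shifts, and optimizing the division and the starting time of the recursion. For the convergent bound, the starting time finally chosen is the last round. This suggests studying one round directly, which leads to the following contributions:

- We prove the bound without shifted divergences, Wasserstein distances, noise splitting, an auxiliary process, or any optimization.
- Under channel inversion, the power control adopted in [1], we recover the published bound for every sampling ratio $r$ in the order of the divergence that [1] analyzes. If a removed user simply stays silent, we recover it in both orders for $r\ge 1/4$, including full participation. The proof also covers arbitrary gains.
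- We show that the statement cannot be proved verbatim, because it fails in the remaining cases. We prove corrected bounds there, and we also correct the beamforming reduction [1, Theorem 4.1].

The individual tools are not new. Lemma 3.1 is an elementary special case of [4, Lemma 20], and the convexity step that yields the factor $r$ is taken from [1]. Exchanging one member of a fixed-size sample is a standard coupling; see [13]. Our sampling counterexample reflects the known failure of subsampling to improve bounds linear in the Rényi order, which motivated [14].

Sec. II fixes the model and Sec. III gives the privacy analysis. Sec. IV treats beamforming, and Sec. V concludes.

*Notation*—The Euclidean norm is $\|\cdot\|$, and $\mathbb C^d$ is identified with $\mathbb R^{2d}$. We write $\mathbb P_X$ for the law of $X$, $J\triangle J'$ for the symmetric difference of two sets, and $[n]=\{1,\dots,n\}$.

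## II. System Model and Problem Formulation

We recall the AirFL-DP algorithm of [1] and make explicit the conventions on which its privacy depends.

### A. Learning Protocol

There are $n$ devices and a fixed initial model $\boldsymbol\theta^{(0)}\in\mathbb R^d$. In round $t\in\{0,\dots,T-1\}$, the BS draws a uniformly random set $\mathcal I^{(t)}$ of $k=rn$ devices. Starting from the current model $\boldsymbol x_0=\boldsymbol x$, device $i$ takes $Q$ mini-batch gradient steps of size $\eta$ on the loss $\ell$, reaching $\boldsymbol x_Q$. It then forms
$$\boldsymbol\Delta_i^{(t)}(\boldsymbol x)=(\boldsymbol x_0-\boldsymbol x_Q)/\eta$$
and applies $\operatorname{clip}_c$, the projection onto the centered ball of radius $c$.

### B. Communication Model

With power scaling $s_i^{(t)}$, channel $\boldsymbol h_i^{(t)}$, and combiner $\boldsymbol w^{(t)}\ne\boldsymbol 0$, device $i$ has effective gain $g_i^{(t)}=(\boldsymbol w^{(t)})^H\boldsymbol h_i^{(t)}s_i^{(t)}$. Channel inversion [1, (31)] makes every gain equal to $1$. For $J\subseteq[n]$, put
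$$F_J^{(t)}(\boldsymbol x)=\boldsymbol x-\frac{\eta}{k}\sum_{i\in J}g_i^{(t)}\operatorname{clip}_c\big(\boldsymbol\Delta_i^{(t)}(\boldsymbol x)\big).$$
The global update is
$$\boldsymbol\theta^{(t+1)}=\Pi_t\big(F^{(t)}_{\mathcal I^{(t)}}(\boldsymbol\theta^{(t)})+\boldsymbol Z_t\big),\qquad \boldsymbol Z_t\sim\mathcal N(\boldsymbol 0,v_t^2\boldsymbol I),\qquad v_t=\frac{\eta\sigma\|\boldsymbol w^{(t)}\|}{k}.\tag{1}$$
Active sets, mini-batches, and noise are drawn independently and afresh in each round. The map $\Pi_t:\mathbb C^d\to\mathbb R^d$ is any fixed measurable map, such as the real part followed by a projection. It is not displayed in [1], but some such map is needed to keep noisy iterates in a bounded domain.

Two conventions follow the calculation in [1, (64)–(65)]. First, the gains and the norms $\|\boldsymbol w^{(t)}\|$ are given numbers, independent of the data and of the sampling (see also Remark 3.1). Second, $\sigma^2$ is the noise variance per real coordinate. If it denotes the total complex variance instead, it must be replaced by $\sigma^2/2$ throughout, both here and in [1].

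### C. Privacy Model

The attacker observes only $\boldsymbol\theta^{(T)}$. Let $\mathcal D'=\mathcal D\cup\mathcal D_{i^*}$ hold the data of all $n$ users, so that $\mathcal D$ lacks user $i^*$. Denote the laws of $\boldsymbol\theta^{(T)}$ on $\mathcal D$ and $\mathcal D'$ by $\mathbb P$ and $\mathbb P'$.

*Definition 2.1 (User-Level RDP [15]):* For $\alpha>1$, the Rényi divergence of laws with densities $p,q$ is $D_\alpha(p\Vert q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$. The algorithm is $(\alpha,\epsilon')$-RDP if both $D_\alpha(\mathbb P\Vert\mathbb P')$ and $D_\alpha(\mathbb P'\Vert\mathbb P)$ are at most $\epsilon'$ for every such pair of datasets.

The sampling rule on $\mathcal D$ is not specified in [1]. We treat both natural choices, keeping the normalization $1/k$.

- **Redrawing** (for $r<1$): the BS draws $k$ of the other $n-1$ users uniformly. This gives the mixture identity used in [1, (64)].
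- **Silence**: the BS samples from $[n]$ as before, and $i^*$ transmits nothing.

## III. Privacy Analysis

We first bound the divergence created by one round, and then read off both parts of the privacy bound.

### A. Preliminaries

Besides the textbook facts in Appendix A, we need one observation.

*Lemma 3.1 (Gaussian Smoothing):* Suppose that $\|\boldsymbol U-\boldsymbol V\|\le a$ almost surely and that $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,v^2\boldsymbol I)$ is independent of $(\boldsymbol U,\boldsymbol V)$. Then
$$D_\alpha(\mathbb P_{\boldsymbol U+\boldsymbol Z}\Vert\mathbb P_{\boldsymbol V+\boldsymbol Z})\le\frac{\alpha a^2}{2v^2}.$$

*Proof:* By data processing, we may append $(\boldsymbol U,\boldsymbol V)$ to both variables. Given this pair, they are Gaussians whose means are at most $a$ apart. The chain rule and the Gaussian formula give the claim. ∎

### B. User-level Privacy Guarantee

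The assumptions are those of [1].

*Assumption 1 (Smoothness):* For every sample $\xi$, the gradient $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz on $\mathbb R^d$.

*Assumption 2 (Bounded Domain):* The iterates $\boldsymbol\theta^{(0)},\dots,\boldsymbol\theta^{(T-1)}$ lie in a fixed set of diameter $D$.

Define
$$\phi_t=\frac{\max_i|g_i^{(t)}|^2}{\|\boldsymbol w^{(t)}\|^2},\qquad \bar g=\max_{t}\max_{|J|=k}\frac1k\sum_{i\in J}|g_i^{(t)}|,\qquad\kappa_{\max}=\eta L\bar g.\tag{2}$$
These are the quantities $\phi_t$ and $\kappa_{\max}$ of [1], with moduli inserted because the gains are complex, and maximized over the active set because that set is random. The claim of [1, Proposition 3.1] is $(\alpha,\epsilon')$-RDP for every $\alpha>1$, with
$$\epsilon'=\frac{2\alpha rc^2}{\sigma^2}\min\left\{\sum_{t=0}^{T-1}\phi_t,\ \left(\sqrt{\phi_{T-1}}+\frac{(1+\kappa_{\max})^Q\sqrt r\,Dn}{2\eta c\|\boldsymbol w^{(T-1)}\|}\right)^2\right\}.\tag{3}$$

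We handle three cases at once, each with its own constant $\rho$. The proof in [1, Appendices B and C] addresses case (a).

| Case | Removal rule | Order of the divergence | $\rho$ |
|---|---|---|---|
| (a) | Redrawing | Run on $\mathcal D$ in the first argument | $r$ |
| (b) | Silence | Both orders | $1/4$ |
| (c) | Redrawing | Both orders | $1$ |

Set
$$\lambda=(1+\eta L)^Q-1,\qquad K=1+\bar g\lambda,\qquad b_t=\frac{\eta c}{k}\max_i|g_i^{(t)}|.$$
Here $K$ bounds how much a noiseless round stretches distances, and $b_t$ bounds the contribution of one device.

*Lemma 3.2 (One Round):* Let Assumption 1 hold. Run round $t$ on $\mathcal D$ from $\boldsymbol X$ and on $\mathcal D'$ from $\boldsymbol X'$. Suppose that $(\boldsymbol X,\boldsymbol X')$ is independent of the randomness of that round and that $\|\boldsymbol X-\boldsymbol X'\|\le z$ almost surely. In each of the cases (a)–(c), the divergence between the two outputs is at most
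$$\frac{\alpha}{2v_t^2}\big(Kz+2\sqrt\rho\,b_t\big)^2.\tag{4}$$

*Proof:* See Appendix B. ∎

*Proposition 3.1 (RDP Guarantee):* Under Assumptions 1 and 2, for every $\alpha>1$ and in each of the cases (a)–(c), the divergence between $\mathbb P$ and $\mathbb P'$ is at most
$$\epsilon(\rho)=\frac{2\alpha c^2}{\sigma^2}\min\left\{\rho\sum_{t=0}^{T-1}\phi_t,\ \left(\sqrt{\rho\,\phi_{T-1}}+\frac{KDrn}{2\eta c\|\boldsymbol w^{(T-1)}\|}\right)^2\right\}.\tag{5}$$

*Proof:* Note that $b_t/v_t=c\sqrt{\phi_t}/\sigma$, and apply Lemma 3.2 in two ways.

1) **Distance zero:** Given the same past iterates, the two runs enter round $t$ at the same point. By (4) with $z=0$, the conditional divergence of the next iterate is at most $2\alpha\rho c^2\phi_t/\sigma^2$. The chain rule adds these terms, and discarding the intermediate iterates gives the first bound.

2) **Distance $D$:** Take the two runs to be independent up to time $T-1$. Whatever has happened so far, their iterates are at most $D$ apart. Then (4) with $t=T-1$ and $z=D$ is the second bound. ∎

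To recover (3), compare the binomial expansions
$$K=1+\sum_{j=1}^Q\binom Qj(\eta L)^j\,\bar g,\qquad(1+\kappa_{\max})^Q=1+\sum_{j=1}^Q\binom Qj(\eta L)^j\,\bar g^{\,j}.\tag{6}$$
If $\bar g\ge1$ or $Q=1$, then $\epsilon(r)\le\epsilon'$, with equality under channel inversion. Under this condition, case (a) gives (3) for every $r<1$. Since $\epsilon(\rho)$ increases with $\rho$, case (b) gives the full two-sided claim for $1/4\le r\le1$. The next result shows that these restrictions are necessary.

*Proposition 3.2 (Necessity of the Corrections):* Fix $\alpha>1$.

(i) For any $n$ and $r$, Proposition 3.1 becomes false if $\rho$ is lowered in case (b) or (c). Moreover, (3) is not an RDP guarantee under silence with $r<1/4$, or under redrawing with $r<1$.

(ii) For any $r$, $Q$, $\eta L>0$, and $\bar g>0$, each case becomes false for large $n$ if $K$ is replaced by a smaller positive constant. In particular, by (6), the bound (3) can fail whenever $Q\ge2$ and $0<\bar g<1$.

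*Proof:* See Appendix C. ∎

The two failures correspond to two steps of [1]. The convexity used in [1, (64)] is available only in the second argument, so it controls one order of the divergence. In [1, (63)], the gain is applied at every local step, whereas the algorithm applies it once per round.

*Corollary 3.1 (DP Guarantee):* Let $B=\epsilon(1/4)/\alpha$ under silence and $B=\epsilon(1)/\alpha$ under redrawing. Under Assumptions 1 and 2, AirFL-DP is user-level $\big(B+2\sqrt{B\log(1/\delta)},\,\delta\big)$-DP for every $\delta\in(0,1)$.

*Proof:* The number $B$ does not depend on $\alpha$, and $B=0$ forces $\mathbb P=\mathbb P'$. For $B>0$, apply Lemma A.3 with $\alpha=1+\sqrt{\log(1/\delta)/B}$. ∎

*Remark 3.1 (Schedule-dependent transceivers):* The proof of case (b) never uses the distribution of the active sets. It therefore holds conditionally on any data-independent schedule, with transceivers adapted to that schedule. The maxima in (2) then need only range over the scheduled devices and sets, as printed in [1].

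## IV. Optimal Receive Beamforming

The first term of (3) leads in [1] to the design problem
$$\min\ \sum_{t}\|\boldsymbol w^{(t)}\|^2\quad\text{s.t.}\quad\boldsymbol w^{(t)}\in\mathcal W_t\ \ \forall t,\qquad\sum_t\|\boldsymbol w^{(t)}\|^{-2}\le A.\tag{7}$$
Here $\mathcal W_t=\{\boldsymbol w:|\boldsymbol w^H\boldsymbol h_i^{(t)}|\ge\gamma\ \ \forall i\in\mathcal I^{(t)}\}$, and the constants $\gamma,A>0$ encode the power and privacy budgets. For nonzero channels, $\mathcal W_t$ is closed, nonempty, and excludes the origin. It thus has a shortest element $\boldsymbol w_*^{(t)}$, of norm $\pi_t>0$. The rescaling argument of [1] then takes the following form.

*Theorem 4.1:* Replacing $\boldsymbol w^{(t)}\in\mathcal W_t$ by $\|\boldsymbol w^{(t)}\|\ge\pi_t$ leaves the value of (7) unchanged. If the norms $q_t$ are optimal for the new problem, then the vectors $(q_t/\pi_t)\boldsymbol w_*^{(t)}$ are optimal for (7).

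*Proof:* The set $\mathcal W_t$ is closed under scaling by factors of at least one, so the norms of its elements fill $[\pi_t,\infty)$. The objective and the remaining constraint depend only on these norms. ∎

*Remark 4.1 (Zero forcing need not be shortest):* In [1, Theorem 4.1], $\pi_t$ is replaced by the norm of a zero-forcing combiner, which meets every constraint of $\mathcal W_t$ with equality. That version follows whenever this combiner is shortest, but it is false in general. Take $T=A=\gamma=1$, $\boldsymbol h_1=(1,0)^T$, and $\boldsymbol h_2=(2,1)^T$. Then (7) has value $1$, attained at $(1,0)^T$. Zero forcing requires $|w_1|=|2w_1+w_2|=1$, so $|w_2|\ge1$ and the reduced problem of [1] has value at least $2$. The gap survives small perturbations of the channels, so it has positive probability under Rayleigh fading. Finding $\pi_t$ is the multicast beamforming problem, which is NP-hard in general [17], [18].

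## V. Conclusions and Discussions

The convergent privacy bound for AirFL-DP follows from a single round. Its growing term is ordinary composition. Its constant term expresses that the last noise vector masks any two inputs from a bounded domain. This proves (3) in the cases identified after (6), and gives the replacement (5) in the others.

The counterexamples concern bounds of the form (5) that hold for all parameters. They do not rule out a larger benefit from sampling at moderate Rényi orders and high noise, for which accountants such as [13] are appropriate.

## Appendix A: Important Lemmas

Throughout, $\alpha>1$.

*Lemma A.1 (Basic Properties [15], [16]):*

1) *Gaussian formula:* $D_\alpha(\mathcal N(\boldsymbol u,v^2\boldsymbol I)\Vert\mathcal N(\boldsymbol u',v^2\boldsymbol I))=\alpha\|\boldsymbol u-\boldsymbol u'\|^2/(2v^2)$.
2) *Data processing:* $D_\alpha(\mathbb P_{f(X)}\Vert\mathbb P_{f(X')})\le D_\alpha(\mathbb P_X\Vert\mathbb P_{X'})$ for measurable $f$.
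3) *Chain rule:* $D_\alpha(\mathbb P_{X,Y}\Vert\mathbb P_{X',Y'})\le D_\alpha(\mathbb P_X\Vert\mathbb P_{X'})+\sup_xD_\alpha(\mathbb P_{Y|X=x}\Vert\mathbb P_{Y'|X'=x})$.
4) *Convexity:* $D_\alpha(\mu\Vert(1-r)\nu_0+r\nu_1)\le(1-r)D_\alpha(\mu\Vert\nu_0)+rD_\alpha(\mu\Vert\nu_1)$ for $r\in[0,1]$.

The next two facts are not needed for Proposition 3.1.

*Lemma A.2 (Lower Semicontinuity [16]):* If $\mu_j\to\mu$ and $\nu_j\to\nu$ weakly on $\mathbb R$, then $\liminf_jD_\alpha(\mu_j\Vert\nu_j)\ge D_\alpha(\mu\Vert\nu)$.

*Lemma A.3 (Conversion [15]):* An $(\alpha,\epsilon')$-RDP mechanism is $\big(\epsilon'+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP for every $\delta\in(0,1)$.

## Appendix B: Proof of Lemma 3.2

*Proof:* Drop the index $t$. Draw mini-batches for all devices, and use the same ones in both runs.

Let $\boldsymbol e_q$ be the difference between a device's $q$-th local iterates started from $\boldsymbol x$ and from $\boldsymbol x'$. Smoothness gives $\|\boldsymbol e_{q+1}-\boldsymbol e_q\|\le\eta L\|\boldsymbol e_q\|$, and hence $\|\boldsymbol e_q\|\le(1+\eta L)^q\|\boldsymbol e_0\|$. Summing the increments,
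$$\eta\|\boldsymbol\Delta_i(\boldsymbol x)-\boldsymbol\Delta_i(\boldsymbol x')\|=\|\boldsymbol e_Q-\boldsymbol e_0\|\le\lambda\|\boldsymbol x-\boldsymbol x'\|.$$
Clipping is a projection onto a convex set and so is $1$-Lipschitz. Thus $F_J$ is $K$-Lipschitz for $|J|\le k$. Each device contributes a vector of norm at most $b$, so
$$\|F_J(\boldsymbol X)-F_{J'}(\boldsymbol X')\|\le Kz+|J\triangle J'|\,b.$$
Now apply Lemma 3.1 and data processing through $\Pi$. Whenever the two sets of transmitting devices are coupled so that $|J\triangle J'|\le j$, the divergence between the outputs, in either order, is at most
$$\frac{\alpha}{2v^2}(Kz+jb)^2.\tag{8}$$

**Silence.** Take $J=J'\setminus\{i^*\}$. Then (8) with $j=1$ proves (b).

**Redrawing.** Let $J$ be the active set on $\mathcal D$, and form $J^*$ by exchanging a uniformly chosen member of $J$ for $i^*$. By symmetry, $J^*$ is uniform among the $k$-sets containing $i^*$. The active set on $\mathcal D'$ can therefore be taken to be $J$ with probability $1-r$ and $J^*$ with probability $r$, by an independent coin. Then (8) with $j=2$ proves (c).

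For (a), this mixture is in the second argument. Use convexity, and apply (8) to the two components with $j=0$ and $j=2$. Since $r\le\sqrt r$,
$$(1-r)(Kz)^2+r(Kz+2b)^2=(Kz)^2+4rKzb+4rb^2\le(Kz+2\sqrt r\,b)^2,$$
which proves (a). ∎

## Appendix C: Proof of Proposition 3.2

*Proof:* In both examples, $d=1$, each user holds one sample, $\theta^{(0)}=0$, and $\Pi_{T-1}$ takes the real part. Write $b=b_{T-1}$ and $v=v_{T-1}$.

**Part (i).** Take $T=Q=1$, unit gains, and $\ell(\theta;\xi)=-c\xi\theta$ with $\xi\in\{-1,0,1\}$. A transmitting user adds $\xi b$ to the model. Let $G_a=\mathcal N(ab,v^2)$.

- Under redrawing, give $i^*$ the sample $1$ and all others $-1$. Then $\mathbb P=G_{-k}$ and $\mathbb P'=(1-r)G_{-k}+rG_{-k+2}$.
- Under silence, give $i^*$ the sample $1$ and all others $0$. Then $\mathbb P=G_0$ and $\mathbb P'=(1-r)G_0+rG_1$.

Put $j=2$ and $j=1$, respectively. Keeping only the second component of $\mathbb P'$ in the integral defining $D_\alpha$ gives
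$$D_\alpha(\mathbb P'\Vert\mathbb P)\ge\frac{\alpha j^2b^2}{2v^2}-\frac{\alpha}{\alpha-1}\log\frac1r.\tag{9}$$
On the other hand, $\epsilon(\rho)\le2\alpha\rho b^2/v^2$. If $\rho<j^2/4$, this is below (9) once $\sigma$ is small enough. Likewise $\epsilon'\le2\alpha rb^2/v^2$, so (3) fails when $r<j^2/4$. For instance, under redrawing with $n=2$, $k=1$, $\alpha=2$, and $b=v$, the divergence is at least $4-2\log2>2.6$, whereas $\epsilon'\le2$.

These upper bounds do not involve $D$. By Lemma A.2, the violation therefore persists if the output is also projected onto $[-D/2,D/2]$ with $D$ large.

**Part (ii).** Let all gains equal $\bar g$, and let $\Pi_t$ project the real part onto $[0,D]$ for $t<T-1$. Set $c=\lambda D/\eta$, so that $b=\bar g\lambda D/k$. Give $i^*$ the loss $-c\theta/Q$ and every other user the loss $-L\theta^2/2$. For $x\in[0,D]$,
$$\Delta_{i^*}(x)=-c,\qquad\Delta_i(x)=-\lambda x/\eta\in[-c,0]\quad(i\ne i^*),$$
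so clipping has no effect.

Suppose first that the rounds before the last are noiseless. The run on $\mathcal D$ stays at $0$. The run on $\mathcal D'$ never decreases, and whenever $i^*$ is active it advances by at least $b$ or reaches $D$. It is therefore at $D$ at time $T-1$ with probability tending to one as $T\to\infty$. Before noise is added, the last round sends the first run from $0$ to $0$, and the second from $D$ to $D+\bar g\eta c=KD$.

The earlier noise levels can be made arbitrarily small at fixed gains, by scaling the combiners down and the channels up. For each schedule, the iterates are continuous in the noise. Taking $T$ large and then these noise levels small, with $v$ fixed, thus gives admissible instances whose output laws converge weakly to $\mathcal N(0,v^2)$ and $\mathcal N(KD,v^2)$. By Lemma A.2, their divergences in either order have limit inferior at least $\alpha K^2D^2/(2v^2)$.

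If $K$ is replaced by $\widetilde K<K$, then (5) is at most
$$\frac{\alpha}{2v^2}(\widetilde KD+2b)^2=\frac{\alpha D^2}{2v^2}\Big(\widetilde K+\frac{2\bar g\lambda}{k}\Big)^2$$
for all of these instances. This is strictly smaller when $k=rn$ is large enough. ∎
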